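# Strong Limit Theorems for Oscillation Moduli of Lacunary and Sublacunary Sequences

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\lambda_1<\lambda_2<\cdots$ be positive integers, let $x$ be uniform on $(0,1)$, and let $\omega_n(a)$ be the oscillation modulus of the empirical process of the fractional parts $\{\lambda_1x\},\ldots,\{\lambda_nx\}$. Let $L_n$ be the largest number of $\lambda_1,\ldots,\lambda_n$ in one octave $[y,2y)$, and write $\log_j$ for the $j$-fold logarithm. We determine how fast $L_n$ may grow before the exact strong laws for independent variables break down.

For $a=cn^{-1}\log n$, the Erdős–Rényi law of Mason, Shorack and Wellner holds whenever $L_n=o(\log n/\log_3n)$, and $o$ cannot be replaced by $O$. For $a=n^{-\gamma}$, $0<\gamma<1$, Stute's law holds whenever, for large $n$,

$$\log L_n\le s\,(\log_2n)^2\log_3n/\log_4n$$

with $s<\frac14$. For each $s>\frac14$ it fails for some such sequence. The constant $\frac14$ comes from extremal sums of greatest common divisors. When $s<\frac14$ the maximal spacing is almost surely asymptotic to $n^{-1}\log n$. For Hadamard lacunary sequences we also obtain the exact law of the Lipschitz-$\frac12$ modulus at these bandwidths.

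## 1. Introduction

Let $\xi_1,\xi_2,\ldots$ be random points of $[0,1)$. For an interval $I=(u,v]\subset[0,1]$ of length $|I|$ put

$$U_n(I)=n^{-1/2}\big(\#\{k\le n:\xi_k\in I\}-n|I|\big).$$

The one-sided oscillation moduli and the Lipschitz-$\frac12$ modulus are

$$\omega_n^\pm(a)=\sup_{|I|\le a}\pm U_n(I),\qquad \tilde\omega_n(a)=\sup_{|I|\ge a}|U_n(I)|/|I|^{1/2},$$

and $\omega_n=\max(\omega_n^+,\omega_n^-)$. We consider bandwidths satisfying

A1. $a_n\to0$ and $na_n/\log(1/a_n)\to c\in(0,\infty]$;

A2. $\log(1/a_n)/\log_2n\to\infty$.

Let $h(y)=y\log y-y+1$. For $c<\infty$ let $\beta_c^+>1$ and $\beta_c^-<1$ solve $h(\beta)=1/c$, with $\beta_c^-=0$ when $c\le1$. Set

$$\kappa^\pm(c)=(c/2)^{1/2}|\beta_c^\pm-1|,\qquad\kappa^\pm(\infty)=1.$$

Since $h(1+y)/y^2$ decreases, $\kappa^-\le1\le\kappa^+$ and $\kappa^+$ is nonincreasing. For independent uniform variables and sufficiently regular $a_n$ satisfying A1 and A2,

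$$\lim_{n\to\infty}\frac{\omega_n^\pm(a_n)}{(2a_n\log(1/a_n))^{1/2}}=\kappa^\pm(c)\quad\text{a.s.}\tag{$1\pm$}$$

The case $c=\infty$ is Stute's law [19]. For $c<\infty$, $(1+)$ is the Erdős–Rényi law of Mason, Shorack and Wellner [13], who also treated $\tilde\omega_n$ and the bandwidths $(\log n)^{-c}$. For $(1-)$ see Deheuvels and Mason [9]. (The value 1 printed in formula (6−) of [13] cannot be right for $c<2$, because $n^{1/2}\omega_n^-(a)\le na$.)

It is natural to ask how much independence these exact laws need; compare Wu [20]. We study the classical test case

$$\xi_k=\{\lambda_kx\},\qquad x\text{ uniform on }(0,1),$$

where $\lambda_1<\lambda_2<\cdots$ are positive integers. We measure the dependence by

$$L_n=\sup_{y>0}\#\{k\le n:y\le\lambda_k<2y\}.$$

This is bounded for Hadamard lacunary sequences, that is, when $\inf\lambda_{k+1}/\lambda_k>1$.

On intervals of fixed length even lacunary sequences differ from independent ones. Philipp [16] proved a bounded law of the iterated logarithm for $\omega_n(1)$. Fukuyama [11] showed that for $\lambda_k=q^k$ the constant depends on $q$, so it need not be the constant found by Cassels [8] for independent variables. This closes the route through the Kiefer process used in Sect. 4 of [13]. Large deviation rates of lacunary sums also depend on arithmetic [2].

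At the scale $1/n$, on the other hand, lacunary sequences have Poisson spacings [17]. Stefanescu [18] bounded their maximal spacing by $n^{-1}(\log n)^{2+\varepsilon}$. Peres and Yang [14, 15] then proved that it is a.s. asymptotic to $n^{-1}\log n$. Theirs is the closest earlier work. To our knowledge, $(1\pm)$ was not known for general lacunary sequences.

In Sect. 2 we prove $(1\pm)$ under A1 and A2 whenever $L_n$ is bounded. For $a_n\le n^{-\delta}$ we allow $L_n$ to grow, at the two rates given in the Summary. Sect. 3 treats $\tilde\omega_n$ and extends the theorem of Peres and Yang to a class of sublacunary sequences. In Sect. 4 we show that both growth rates are sharp. The inequalities used along the way are proved in Sect. 5.

The idea is as follows. The points of a block of consecutive indices that fall in a short interval either are alone there or form a cluster. Lone points behave as independent points do. Clusters carry the arithmetic, but the differences $\xi_k-\xi_l$ are uniform, so only a few intervals are seriously affected. These intervals depend on $x$, and we control them together with a potential function. Stute's law breaks down when the variance of the clusters becomes too large, and Dirichlet's theorem bounds that variance by a GCD sum. The Erdős–Rényi law breaks down earlier, through a single large cluster.

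Martingale approximation by blocks goes back to [16, 4]. Compensated survival weights and the localization of large pair intersections are used for the maximal spacing in [15]. The link between dilated sums and GCD sums is classical [12, 1].

## 2. Strong Limit Theorems for the Oscillation Modulus

For a finite set $\mathcal B$ of positive integers let

$$g(\mathcal B)=\frac1{|\mathcal B|}\sum_{q,q'\in\mathcal B}\frac{\gcd(q,q')}{(qq')^{1/2}},\qquad\Gamma(K)=\sup_{|\mathcal B|\le K}g(\mathcal B).$$

Building on Bondarenko and Seip [6], de la Bretèche and Tenenbaum [7] proved that

$$\log\Gamma(K)\sim\big(8\log K\,\log_3K/\log_2K\big)^{1/2}\quad\text{as }K\to\infty.\tag2$$

Put $\Lambda_n=(\log_2n)^2\log_3n/\log_4n$. By (2), for $0<s<\infty$,

$$\log K\sim s\Lambda_n\quad\text{implies}\quad\Gamma(K)=(\log n)^{2\sqrt s+o(1)}.\tag3$$

Let $t=\limsup_n(\log L_n)/\Lambda_n$.

**Theorem 1.** *Let $\delta>0$ and let $\{a_n\}$ satisfy* A1.

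(I) *If $L_n$ is bounded and* A2 *holds, then $(1+)$ and $(1-)$ hold.*

(II) *If $L_n=o(\log n/\log_3n)$ and $a_n\le n^{-\delta}$, then $(1+)$ and $(1-)$ hold.*

(III) *If $t<\frac14$ and $a_n\le n^{-\delta}$, then $(1-)$ holds. If also $a_n\ge n^{\delta-1}$, then $(1+)$ holds.*

(IV) *If $\log L_n=o(\log n)$ and $a_n\le n^{-\delta}$, then the lower limits of the ratios in $(1\pm)$ are at least $\kappa^\pm(c)$ a.s. If $\frac14\le t<\infty$ and $n^{\delta-1}\le a_n\le n^{-\delta}$, then*

$$\omega_n(a_n)\le a_n^{1/2}(\log n)^{\sqrt t+o(1)}\quad a.s.\tag4$$

The proof needs some notation and four inequalities. We work with arcs of $\mathbb R/\mathbb Z$ and write $\|\cdot\|$ for the distance to the nearest integer. The letter $C$ denotes absolute constants.

Given a large $n$, let $N=2^\nu$ satisfy $N/4<n\le N/2$. Put

$$L=\max(L_N,2),\quad Q=L\nu,\quad z=\log Q,\quad G=\min\{L,\Gamma(2Q)\},\quad\eta=2^{-Q^3/2}.$$

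Under any of our hypotheses $Q=N^{o(1)}$. For indices up to $N$ we have $\lambda_{k+L}\ge2\lambda_k$. Hence, for integers $d\ge0$,

$$\sum_{k+d<l\le N}\lambda_k/\lambda_l\le3L\,2^{-d/L}.\tag5$$

Cut the indices into alternating short blocks of length $r=Q^4$ and long blocks of length $R=Q^{14}$, starting with a short one. Let $B$ be a block other than the first, and let $\lambda_*$ be its smallest frequency. Let $\mathcal G_B$ be generated by the dyadic intervals whose length lies in $[1/(2\eta\lambda_*),1/(\eta\lambda_*))$. If $k$ precedes $B$ by at least $r$ places, then $\lambda_k\le\eta^2\lambda_*$, so $\xi_k$ moves by at most $\eta$ on each atom of $\mathcal G_B$.

The long blocks form one *class*, and the short blocks after the first form another. List either class as $B_1,B_2,\ldots$, put $\mathcal F_{i-1}=\mathcal G_{B_i}$, and write $E_{i-1}$ for the corresponding conditional expectation. We use only those $i$ for which $B_i$ meets $[1,3N/4]$.

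For $k\in B_i$ let $\xi_k'$ be the value of $\xi_k$ at the left endpoint of the $\mathcal F_i$-atom containing $x$. For $k\le r$ let $\xi_k'=\xi_k$. Thus $\|\xi_k'-\xi_k\|\le\eta$. For an arc $I$ define

$$X_i=\#\{k\in B_i:\xi_k'\in I\},\quad Y_i=1\{X_i=1\},\quad Z_i=X_i-Y_i,\quad p_i=E_{i-1}Y_i,$$

$$V_i=\sum_{j\le i}p_j,\qquad S_i=\sum_{j\le i}(Y_j-p_j),\qquad T_i=\sum_{j\le i}(Z_j-E_{j-1}Z_j).$$

The martingale $S$ counts lone points, and $T$ counts clusters. Let $\phi(y)=e^y-1-y$.

Call an event *likely* if its complement has probability at most $CQ^{-8}$. In Inequalities 1–3, $\mathcal I$ is a family of disjoint arcs of a common length $b\in[N^{-2},Q^{-40}]$.

**Inequality 1.** For each real $\tau$ it is likely that, for all $i$,

$$\sum_{I\in\mathcal I}\exp\{\tau S_i(I)-\phi(\tau)V_i(I)\}\le Q^8|\mathcal I|.\tag6$$

**Inequality 2.** It is likely that, for all $i$ and all $I\in\mathcal I$,

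$$-C(GNbz)^{1/2}\le T_i(I)\le C(GNbz)^{1/2}+CLz,\tag7$$

and that

$$\sum_{I\in\mathcal I}\Big\{\max_iT_i(I)^2+\sum_i\big(Z_i(I)+E_{i-1}Z_i(I)\big)\Big\}\le Q^{22}Nb.\tag8$$

If $J\ge(3GNb)^{1/2}$, it is also likely that either some $Z_i(I)$ exceeds $J$, or

$$\max_{i,I}T_i(I)\le CJz/\log\{J^2/(GNb)\}.\tag9$$

**Inequality 3.** Let $\mathcal I$ be a partition into $M=1/b$ arcs. Let $\theta\ge-1$ satisfy $\theta^2Nb\le\nu^2$, and put

$$W_i(I)=\prod_{j\le i}\frac{1+\theta Y_j(I)}{1+\theta p_j(I)}.$$

It is likely that $\sum_IW_i(I)\ge M/2$ for every $i$ such that $\max_{j\le i,\,I}W_j(I)\le MQ^{-24}$.

**Inequality 4.** Let $J$ be an integer with $\max(L,16)\le J\le\nu^2$, and let $b\le\nu^2/N$. The probability that some arc of length $b$ contains more than $4J$ points $\xi_k$ from one block is at most

$$CNbJ^{-2}z^32^{-J/L}+CQ^{-8}.$$

*Proof of Theorem 1.* Let $\mathcal M$ consist of the integers $\lceil e^{j/\nu}\rceil$, $j\ge0$, that lie in $[Q^{40},N]$. For $M\in\mathcal M$, an *$M$-arc* is an arc of length at most $1/M$ whose endpoints are multiples of $1/(M\nu)$. The $M$-arcs fall into $\nu^2$ families, each consisting of $M$ disjoint arcs of equal length.

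Apply (6)–(8) and Inequality 3, whenever their hypotheses hold, to both classes of blocks, to these families, and to the dyadic partitions. Use all *grid values* $\tau=\pm e^{j/\nu}$, $|j|\le\nu^2$, and take $\theta=e^\tau-1$ or $\theta=-1$. It is also likely that no two of $\xi_1,\ldots,\xi_r$ are within $Q^{-40}$ of each other. These are $O(\nu^6)$ likely events, and $Q\ge\nu$. By the Borel–Cantelli lemma, a.s. all of them occur for all large $\nu$.

Fix such an $x$. Steps 1, 2 and 4 below are deterministic. They apply along any sequence of pairs $(n,a)$ with $n\to\infty$, even one that depends on $x$. Write

$$m=na,\qquad\ell=\log(1/a),\qquad D_n(I)=\#\{k\le n:\xi_k'\in I\}-n|I|.$$

We pass between $D_n$ and $n^{1/2}U_n$ by moving the endpoints of $I$ by $\eta$, at a cost of $2N\eta=o(1)$. If $n^-\le n\le n^+$ are consecutive block ends, then

$$D_{n^-}(I)-R|I|\le D_n(I)\le D_{n^+}(I)+R|I|.$$

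So for $|I|\le Q^{-40}$ we may assume that $n$ is a block end. By (c) of the Appendix, $E_{i-1}X_i=|B_i|(|I|+O(\eta))$. For arcs of our families it follows that

$$D_n(I)=S+T+S'+T'+O(1),\qquad V\le(1+o(1))n|I|,\qquad V'\le2Q^{-10}N|I|.\tag{10}$$

Here $S,T,V$ refer to the long blocks up to $n$, and $S',T',V'$ to the short ones.

*Step 1: a rough bound.* Let $I$ be dyadic, of length $b=2^{-j}\in[N^{-2},Q^{-40}]$. Use (6) with $|\tau|$ of order $\min\{1,(j/(Nb))^{1/2}\}$, together with (7). This gives

$$\pm D_n(I)\le C\{(Nb(j+Gz))^{1/2}+j+L^\pm z\},\qquad L^+=L,\quad L^-=0.$$

Now let $\ell/N\le a\le Q^{-40}$, and let $b_0\in(\ell/(2N),\ell/N]$ be a power of 2. An arc of length at most $a$ is a disjoint union of at most two dyadic arcs of each length in $[b_0,a]$ and at most two end pieces. Each end piece $I_1$ lies in a dyadic arc $I_0$ of length $b_0$, so

$$-Nb_0\le D_n(I_1)\le D_n(I_0)+Nb_0.$$

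The number $d$ of lengths used is at most $C\log(2+Na/\ell)$. The terms $j$ therefore add up to at most $Cd(\ell+d)\le C(Na\ell)^{1/2}$. Summing over the lengths,

$$\sup_{|I|\le a}\pm D_n(I)\le C\{Na(\ell+Gz)\}^{1/2}+CL^\pm z\log(2+Na/\ell).\tag{11}$$

If $t<\infty$, then $Gz\le(\log n)^{2\sqrt t+o(1)}$ by (3). Hence (11) proves (4).

*Step 2: the upper bound.* Suppose that $m/\ell\to c\in(0,\infty]$ and

$$Gz=o(\ell).\tag{12}$$

For the plus sign suppose also that

$$Lz\log(2+m/\ell)=o((m\ell)^{1/2}).\tag{13}$$

Choose $M\in\mathcal M$ with $1/M\sim a$ and $1/M\ge(1+3/\nu)a$. By (6), for all $M$-arcs and all grid values $\tau>0$,

$$\pm S\le(1+o(1))\{m\phi(\pm\tau)+\ell\}/\tau.$$

If $c<\infty$, use the identity $\inf_{\tau>0}\{c\phi(\pm\tau)+1\}/\tau=c|\beta_c^\pm-1|$. If $c=\infty$, take $\tau\sim(2\ell/m)^{1/2}$. In both cases

$$\pm S\le(\kappa^\pm(c)+o(1))(2m\ell)^{1/2}.$$

For the short blocks take $|\tau|\sim A(\ell/m)^{1/2}$ with $A$ an arbitrarily large constant. Then $\phi(\tau)V'=o(\ell)$, so

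$$\max_{M\text{-arcs}}|S'|=o((m\ell)^{1/2}).\tag{14}$$

Note that (14) needs only $z=o(\ell)$ in place of (12). By (7), (12) and (13), also $\pm T,\pm T'\le o((m\ell)^{1/2})$. Thus, for all $M$-arcs,

$$\pm D_n(I)\le(\kappa^\pm(c)+o(1))(2m\ell)^{1/2}.\tag{15}$$

Now let $I$ be any arc of length at most $a+2\eta$. If $m\le\nu^{3/2}\ell$, squeeze $I$ between two $M$-arcs, the inner one possibly empty. The error is $O(m/\nu)=o((m\ell)^{1/2})$.

If $m>\nu^{3/2}\ell$, write $I$ as the inner arc together with at most two arcs of length at most $a'=1/(M\nu)$. Since $\log(1/a')\sim\ell$, (11) applies with $a'$ and bounds their contribution by $o((m\ell)^{1/2})$. So (15) holds for all such $I$.

In case (I) we have $Gz\le Lz=o(\ell)$, which gives (12) and (13). In cases (II) and (III) we have $t<\frac14$ and $\ell\ge\delta\log n$, which gives (12). Condition (13) holds in case (III) when $m\ge n^\delta$, and in case (II) when $m>\nu^{1/2}\ell$.

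*Step 3: the rest of case* (II). Let $m\le\nu^{1/2}\ell$. In this range Step 2 used (13) only to bound $T$ and $T'$ from above on $M$-arcs. We now have $Q\le\nu^2$ and $\ell\asymp\nu$, and $G=\nu^{o(1)}$ by (2).

Fix a small rational $\varepsilon>0$. Apply Inequality 4 to each dyadic length $b$ with $\varepsilon\nu\le Nb\le\nu^2$, taking $J=\lceil\varepsilon(Nb\nu)^{1/2}\rceil$. Since $L=o(\nu/\log\log\nu)$, eventually $2^{-J/L}\le z^{-10}$. There are $O(\log\nu)$ values of $b$, so the total probability is $O(\nu^{-1}(\log\nu)^{-2})$. This is summable in $\nu$.

Taking $b\in[2/M,4/M)$, we conclude that a.s., for large $\nu$,

$$Z_i(I)\le J_M:=9\varepsilon(N\nu/M)^{1/2}$$

for both classes and all $M$-arcs with $\varepsilon\nu\le N/M\le\nu^2/4$. Our $M$ lies in this range if $\varepsilon$ is small.

Apply (9) with $J=J_M$ to all these families, and use Borel–Cantelli again. The logarithm in (9) is at least $(1-o(1))\log\nu$, while $z\le2\log\nu$. Hence $T,T'\le C\varepsilon(m\nu)^{1/2}$. Letting $\varepsilon\to0$ completes the upper bounds.

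*Step 4: the lower bound.* Assume only that $m/\ell\to c$ and $z=o(\ell)$. This covers (I)–(IV). Take any $M\in\mathcal M$ with $1/M\sim a$, and consider the partition into $M$ equal arcs.

Fix $0<\kappa<\kappa^\pm(c)$ and $\varepsilon>0$. Choose a grid value $\tau$ with

$$\theta=e^\tau-1\sim\pm\kappa(2\ell/m)^{1/2}.$$

Then $\tau$ is bounded and $\tau^2m\asymp\tau\theta m\asymp\ell$. Moreover, $mh(1+\theta)\le(1-\gamma)\ell$ for some fixed $\gamma>0$.

Put $H_j^\tau=\tau S_j-\phi(\tau)V_j$. Since $\theta^2\sum p_j^2=O(\ell R/M)=o(1)$, we have $\log W_j=H_j^\tau+o(1)$. For $\tau'=(1+\alpha)\tau$ with $|\alpha|$ small, Taylor's formula and the identity $\tau\theta-\phi(\tau)=h(1+\theta)$ give

$$\begin{aligned}H_j^{\tau'}&=H_j^\tau+\alpha\tau(S_j-\theta V_j)+O(\alpha^2\ell)\\&=(1+\alpha)H_j^\tau-\alpha h(1+\theta)V_j+O(\alpha^2\ell).\end{aligned}\tag{16}$$

First choose a grid value $\tau'$ for which $\alpha$ tends to a small positive constant. By (6), $H_j^{\tau'}\le(1+o(1))\ell$. The second line of (16) then gives $W_j(I)\le M^{1-\gamma'}$ for all arcs and all long blocks up to $n$, with a fixed $\gamma'>0$. By Inequality 3, the total weight $\sum_IW(I)$ at time $n$ is at least $M/2$.

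Next let $\alpha$ tend to a small negative constant. Consider the arcs with

$$\tau(S-\theta V)\le-\varepsilon\tau\theta m.$$

By the first line of (16), they satisfy $H^\tau\le H^{\tau'}-\gamma''\ell$ with a fixed $\gamma''>0$. By (6), their total weight is $o(M)$. Hence at least $M^{\gamma'}/4$ arcs satisfy

$$\pm S\ge|\theta|(V-\varepsilon m).$$

By (8), all but $3Q^{23}$ arcs satisfy $|T|,|T'|\le(N/M)^{1/2}$ and $\sum_jE_{j-1}Z_j\le N/(MQ)$. The last bound implies $V\sim m$. Since $Q=M^{o(1)}$, (10) and (14) show that an unbounded number of arcs satisfy

$$\pm D_n(I)\ge(1-\varepsilon-o(1))\,\kappa\,(2m\ell)^{1/2}.$$

Choose $M$ with $1/M+2\eta\le a$, and take one of these arcs that is not adjacent to 0. Letting $\varepsilon\to0$ and $\kappa\to\kappa^\pm(c)$ finishes the proof. □

*Remark 1.* A gap condition $\lambda_{k+1}/\lambda_k\ge1+1/f(k)$, with $f\ge1$ nondecreasing, gives $L_n=O(f(n))$. For example, if $\lambda_k=\lfloor\exp(k/(\log k)^A)\rfloor$ for large $k$, then (II) applies for $0\le A<1$ and (III) applies for every $A\ge0$.

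*Remark 2.* Integrality is needed only for Inequality 4. Parts (I), (III) and (IV), and Theorems 2 and 3 below, hold with the same proofs for real $\lambda_k$ with $\lambda_1\ge1$ and $\lambda_{k+1}-\lambda_k\ge1$.

## 3. Strong Limit Theorems for the Lipschitz-$\frac12$ Modulus and the Maximal Spacing

We first carry Theorem 2 (Ia) and (I) of [13] over to dilated sequences.

**Theorem 2.** *Let $\{a_n\}$ satisfy* A1. *Suppose either that $L_n$ is bounded and* A2 *holds, or that $L_n=o(\log n/\log_2n)$ and $a_n\le n^{-\delta}$ for some $\delta>0$. Then*

$$\lim_{n\to\infty}\frac{\tilde\omega_n(a_n)}{(2\log(1/a_n))^{1/2}}=\kappa^+(c)\quad a.s.$$

Long intervals call for one more inequality.

**Inequality 5.** It is likely that $|D_n(I)|\le C(LN|I|z)^{1/2}$ for all $n\le N/2$ and all dyadic arcs with $|I|>Q^{-40}$.

*Proof of Theorem 2.* Under either hypothesis $Lz=o(\ell)$, where $\ell=\log(1/a_n)$. The lower bound follows from Step 4, with $M$ chosen so that $1/M\ge a_n$.

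For the upper bound take intervals $I_n$ of lengths $b_n\ge a_n$. Passing to a subsequence, assume that $\log(1/b_n)/\ell\to u\in[0,1]$.

If $u>0$, we may also assume that $nb_n/\log(1/b_n)\to c'\ge c$. Step 2 applies with $a=b_n$ and gives

$$|U_n(I_n)|/b_n^{1/2}\le(\kappa^+(c')+o(1))(2u\ell)^{1/2}\le(\kappa^+(c)+o(1))(2\ell)^{1/2}.$$

If $u=0$, then $b_n=n^{-o(1)}$. Every arc splits into at most two dyadic arcs of each length exceeding $Q^{-40}$ and at most four arcs of length at most $Q^{-40}$. Apply Inequality 5 and Borel–Cantelli to the former. Apply (11), with $a=\min(2b_n,Q^{-40})$, to the latter. This gives

$$|U_n(I_n)|/b_n^{1/2}\le C\{\log(1/b_n)+Lz\}^{1/2}=o(\ell^{1/2}).\qquad\square$$

Let $\Delta_n$ be the length of the longest open arc containing none of $\xi_1,\ldots,\xi_n$. For Hadamard lacunary sequences the next result is due to Peres and Yang [15].

**Theorem 3.** *If $\log L_n=o(\log n)$, then $\liminf n\Delta_n/\log n\ge1$ a.s. If $t<\frac14$, then $n\Delta_n/\log n\to1$ a.s.*

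*Proof.* Let $t<\frac14$ and $c>1$. By (15), every arc of length $cn^{-1}\log n$ contains at least $(\beta_c^--o(1))c\log n>0$ points. This gives the upper bound.

For the lower bound use the weights $W_i$ of the long blocks with $\theta=-1$, for those $M\in\mathcal M$ with $N/M\le4\nu$. Let $K_i(I)$ count the points $\xi_k'\in I$ from the short blocks lying between $B_1$ and $B_i$.

If $k$ lies between $B_j$ and $B_{j+1}$, then $\xi_k'$ is $\mathcal F_{j+1}$-measurable, and $P(\xi_k'\in I\mid\mathcal F_{j-1})=1/M+O(\eta)$. Also $W_{j+1}\le2W_{j-1}$. So for $i>j$,

$$E\,W_i(I)1\{\xi_k'\in I\}=E\,W_{j+1}(I)1\{\xi_k'\in I\}\le3/M.$$

Thus $\sum_IW_i(I)K_i(I)$ is a nonnegative submartingale with mean at most $3NQ^{-10}\le12MQ^{-9}$. By Doob's inequality it is likely to stay below $M/4$. By Borel–Cantelli, a.s. it does so for all these $M$ and all large $\nu$.

Fix $0<c<1$, choose $M$ with $n/M\sim c\log n$, and let $B_i$ be the first long block ending after $n$. For $j\le i$,

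$$W_j(I)\le\prod_{j'\le i}(1-p_{j'})^{-1}\le M^{c+o(1)}.$$

By Inequality 3, the arcs with $K_i(I)=0$ have total weight at least $M/4$. So at least $M^{1-c-o(1)}$ of them have $W_i(I)>0$, and these contain no lone point from $B_1,\ldots,B_i$.

By (8), at most $r+4\nu Q^{22}=M^{o(1)}$ arcs contain a cluster or one of the first $r$ points. Some arc therefore contains none of $\xi_1',\ldots,\xi_n'$, and $\Delta_n\ge1/M-2\eta$. Let $c\to1$. □

## 4. Sharpness of the Conditions via Independent Blocks

The examples below repeat a finite configuration at widely separated scales. This device was used with arithmetic progressions in [5] and with extremal GCD sets in [1].

**Theorem 4.** (I) *Let $a_n=cn^{-1}\log n$ with $0<c<\infty$. There is an integer sequence with $L_n=O(\log n/\log_3n)$ for which the upper limit of the ratio in $(1+)$ exceeds $\kappa^+(c)$ a.s.*

(II) *Let $s>\frac14$. There is an integer sequence with $\log L_n\le s\Lambda_n$ for large $n$ such that, whenever $\varepsilon,\delta>0$ and $n^{\delta-1}\le a_n\le n^{-\delta}$,*

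$$P\big(\omega_n(a_n)\ge a_n^{1/2}(\log n)^{\sqrt s-\varepsilon}\big)\to1.$$

*In particular, $\omega_n(a_n)/(2a_n\log(1/a_n))^{1/2}\to\infty$ in probability, and the exponent in* (4) *is best possible.*

(III) *Let $a_n=(\log n)^{-c}$ with $0<c<\infty$, and let $A>0$. There is a Hadamard lacunary integer sequence with*

$$\limsup_{n\to\infty}\frac{\omega_n(a_n)}{(2a_n\log_2n)^{1/2}}\ge A\quad a.s.$$

For independent variables the upper limit in (III) is $(1+c)^{1/2}$ by [13]. So the agreement with the independent case ends where A2 fails.

*Proof.* Given finite sets $\mathcal B_j$ of positive integers, list the blocks $2^{s_1}\mathcal B_1,2^{s_2}\mathcal B_2,\ldots$ in order. Choose the positive integers $s_j$ so that

$$4\cdot2^{s_j-s_{j+1}}\sum_{q\in\mathcal B_j}q\le2^{-j}.$$

Then no octave meets two blocks. The prescriptions below are meant for large $n$; the initial sets may be taken to be $\{1\}$.

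Put $y_j=\{2^{s_j}x\}$. Keep its first $s_{j+1}-s_j$ binary digits and resample the rest. This gives independent uniform variables $y_j^*$. Let $X_j(a)$ count the $q\in\mathcal B_j$ with $\{qy_j\}\in(0,a]$, and define $X_j^*(a)$ from $y_j^*$ in the same way. For every $a$,

$$E|X_j(a)-X_j^*(a)|\le2^{-j}.\tag{17}$$

Both $\{qy\}$ and $\{q'y\}$ lie in $(0,a]$ when $y$ exceeds a multiple of $1/\gcd(q,q')$ by at most $a/\max(q,q')$. Hence

$$\operatorname{Var}X_j^*(a)\ge a|\mathcal B_j|\{\sigma^2(\mathcal B_j)-a|\mathcal B_j|\},\qquad\sigma^2(\mathcal B)=\frac1{|\mathcal B|}\sum_{q,q'\in\mathcal B}\frac{\gcd(q,q')}{\max(q,q')}.\tag{18}$$

First consider (I). When $n$ terms have been listed, let $w=\lceil\log_3n\rceil$ and $K=\lceil Aw^{-1}\log n\rceil$, with $A$ a large constant. Take the next set to be

$$\mathcal B_j=\{2^ik:K\le k<2K,\ 0\le i<w\}.$$

It has $Kw$ elements, at most $K$ in any octave. Put $n'=n+Kw$. If $0<y_j^*\le a_{n'}/(K2^w)$, then $X_j^*(a_{n'})\ge A\log n$.

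The probability of this event, divided by the block length $Kw$, is at least a constant times $1/(n\log n\log_2n)$. So these probabilities have an infinite sum. By both Borel–Cantelli lemmas and (17), the upper limit in $(1+)$ is a.s. at least $(A-c)/(2c)^{1/2}$. This proves (I).

For (II) and (III) we claim that, for each $K\ge2$, some set $\mathcal B$ with $|\mathcal B|\le K$ satisfies

$$\sigma^2(\mathcal B)\ge\Gamma(K)/(C\log K).\tag{19}$$

Take $\mathcal A$ with $|\mathcal A|\le K$ and $g(\mathcal A)\ge\Gamma(K)/2$. Let $d$ be the least integer with $2^{d-1}\ge K^2$. Split $\mathcal A$ into $d$ parts according to $\lfloor\log q/\log2\rfloor$ modulo $d$.

The kernel $\gcd(q,q')/(qq')^{1/2}$ is positive semidefinite, because $\gcd(q,q')$ is the sum of Euler's function over the common divisors of $q$ and $q'$. By the Cauchy–Schwarz inequality, the pairs within a common part carry at least $1/d$ of the total sum. Such a pair contributes at most $1/K$ if its members lie in different octaves $[2^i,2^{i+1})$.

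Hence the intersection $\mathcal B$ of $\mathcal A$ with some octave has $g(\mathcal B)\ge g(\mathcal A)/d-1$. Since $\sigma^2(\mathcal B)\ge\max\{1,2^{-1/2}g(\mathcal B)\}$, (19) follows.

For (II), when $n$ terms have been listed, take the next set from (19) with $K=\lfloor\exp(s\Lambda_n)\rfloor$. Sum $X_j^*(a_n)$ over the blocks completed by time $n$. By (3) and (18), the blocks inside $(n/2,n]$ alone give this sum a variance of at least

$$na_n(\log n)^{2\sqrt s-o(1)}.$$

The summands are independent and bounded by $n^{o(1)}$, so the standardized sum is asymptotically normal. By (17), the centered sum differs from $n^{1/2}U_n((0,a_n])$ by at most $n^{o(1)}$ in mean. This proves (II).

For (III), use one set $\mathcal B$ throughout, with $\sigma=\sigma(\mathcal B)>4A$. The resulting sequence is Hadamard lacunary. Let $a=a_{2^i}$, and sum $X_j^*(a)-EX_j^*(a)$ over the blocks inside $(2^{i-1},2^i]$. By (18) and the Berry–Esseen theorem, this sum exceeds $\sigma(2^{i-1}a\log i)^{1/2}$ with probability at least $i^{-1/2-o(1)}$.

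These events are independent, so a.s. infinitely many occur. By (17) and Markov's inequality, replacing $X_j^*$ by $X_j$ eventually changes the sum by at most $i^2$. Hence, infinitely often, $|n^{1/2}U_n((0,a])|$ is at least $\frac12-o(1)$ times the above level for $n=2^i$ or $n=2^{i-1}$. The upper limit in (III) is therefore at least $\sigma/4$. □

*Remark 3.* The boundary case $t=\frac14$ is not decided here. Sharpness refers to conditions on $L_n$; we do not claim that the sequences in (II) satisfy a matching gap condition. Nor do we claim that the hypotheses of Theorems 2 and 3 are best possible.

## 5. Appendix

We start with two elementary facts. We also use repeatedly that $P(\|\mu x\|\le b)\le4b$ for $\mu\ge1$.

**(a)** Fix an arc of length $b<1$. Call the components of the set of real $y$ for which $\mu y$ lies in this arc *$\mu$-intervals*. Let $\mu\le\mu'$. A $\mu$-interval meets at most $b\mu'/\mu+2$ of the $\mu'$-intervals, so their total length is at most $b+2\mu/\mu'$ times its own. On each of them, $\mu y$ lies in the concentric arc of length $3b$.

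**(b)** Let $q,q'$ be positive integers, and call $H=\max(q,q')/\gcd(q,q')$ their *height*. If $I,I'$ are arcs of length $b$, then the set of $y\in[0,1]$ with $qy\in I$ and $q'y\in I'$ has measure at most $2b^2+b/H$.

To prove (b), reduce to coprime $q\le q'=H$. The second condition confines $y$ to $H$ equally spaced arcs of length $b/H$. Multiplication by $q$ maps these to $H$ equally spaced arcs of length at most $b$, and at most $2bH+1$ of the images meet $I$.

**Lemma.** *Let $B$ be a block other than the first, and let primes on $P$, $E$ and $\operatorname{Var}$ denote conditioning on $\mathcal G_B$. Let $I$ be an arc of length $b\in[N^{-2},\frac12]$, and put $X=\#\{k\in B:\xi_k'\in I\}$. Then*

$$E'X=|B|(b+O(\eta)),\qquad\operatorname{Var}'X\le CL|B|b.\tag{c}$$

*Suppose also that $b\le Q^{-40}$. Let $I^*$ be the concentric arc of length $5b$, and put*

$$v(I)=\sum_{k<l,\ k,l\in B}\{P'(\xi_k\in I^*,\ \xi_l\in I^*)+\eta\}.$$

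*Then, for $j\ge2$ and any family $\mathcal I$ of disjoint arcs of length $b$,*

$$E'\binom Xj\le(7L)^{j-2}v(I),\tag{d}$$

$$E\sum_{I\in\mathcal I}v(I)\le C|B|^2b,\tag{e}$$

$$v(I)\le C|B|b\min\{L,\ \Gamma(2Q)+QP'(\mathcal E)\}.\tag{f}$$

*Here $\mathcal E$ is an event that depends on $B$ and $b$ but not on $I$, and $P(\mathcal E)\le CQ^{30}b$.*

*Proof.* On an atom of $\mathcal G_B$, each $\lambda_kx$ with $k\in B$ winds around the circle at least $1/(2\eta)$ times. This gives the mean in (c).

Apply (a) to $I$ enlarged by $\eta$ at each end. For $k<l$ we obtain

$$P'(\xi_k'\in I,\ \xi_l'\in I)\le b^2+2b\lambda_k/\lambda_l+O(\eta).$$

With (5) this gives the variance in (c). The same estimate for $I^*$ gives $v(I)\le CL|B|b$. It also shows that the pairs with $l-k>Q$ contribute at most $C|B|b$ to $v(I)$.

For (d), fix an atom and indices $k_1<\cdots<k_j$, and again use the enlarged arc. Consider the $\lambda_{k_2}$-intervals that meet both the atom and a $\lambda_{k_1}$-interval. At most two of them protrude from the atom. By (a), their total length relative to the atom is at most $P'(\xi_{k_1},\xi_{k_2}\in I^*)+\eta$.

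Pass successively to the $\lambda_{k_3}$-intervals that meet these, and so on. The step from $k_i$ to $k_{i+1}$ multiplies the total length by at most $b+2\eta+2\lambda_{k_i}/\lambda_{k_{i+1}}$. The last collection covers the part of the atom on which all $\xi'_{k_i}$ lie in $I$. By (5), each factor sums over $k_{i+1}$ to at most $7L$. This proves (d).

For (e), note that a point lies in at most six of the arcs $I^*$. Two points can share one only if $\|(\lambda_l-\lambda_k)x\|\le5b$, which has probability at most $20b$.

It remains to prove the second bound in (f). Let $\mathcal E$ be the event that

$$\|u(\xi_k-\xi_l)\|\le16Qb\quad\text{for some }k\ne l\text{ in }B\text{ and some integer }1\le u\le Q.$$

Then $P(\mathcal E)\le CR^2Q^2b=CQ^{30}b$. Every pair with $l-k\le Q$ lies in a window $\mathcal W=B\cap(iQ,(i+2)Q]$, and each index lies in two windows. Fix one window.

By Dirichlet's theorem there is an integer $1\le q_0\le N^{4Q}$ with $\|q_0\lambda_k/\lambda_*\|\le N^{-2}$ for all $k\in\mathcal W$. Put $\Theta=q_0/\lambda_*$, and let $q_k\ge1$ be the integer nearest to $\Theta\lambda_k$. Since $N^{4Q}\le1/(2\eta)$, the number $\Theta$ is at most the length of an atom. Hence, for every $f\ge0$,

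$$E'f(x)\le E'\int_{-1}^1f(x+\Theta y)\,dy.\tag{g}$$

Fix $x$, and let $\zeta_k$ be $\xi_k$ minus the center of $I$. If $|y|\le1$ and $\lambda_k(x+\Theta y)\in I^*$, then $\|q_ky+\zeta_k\|\le4b$. Let $\pi_{kl}$ be the measure of the set of $y\in[0,1]$ for which this inequality holds for both $k$ and $l$.

Write $q_k/q_l=u/u'$ in lowest terms, with height $H=\max(u,u')$. By (b),

$$\pi_{kl}\le Cb(b+1/H).$$

Thus $\sum_{k,l\in\mathcal W}\pi_{kl}\le CQ|\mathcal W|b$ for every $x$, and the pairs with $H>Q$ contribute at most $C|\mathcal W|b$.

Now let $x\notin\mathcal E$. If $H\le Q$ and $\pi_{kl}>0$, eliminating $y$ gives

$$\|u'\zeta_k-u\zeta_l\|\le8Qb.$$

For a given $k$ and a given value of $q_l$, at most one $l$ can satisfy this, since two would force $x\in\mathcal E$. The same holds with $k$ and $l$ exchanged.

Let $n(q)$ be the number of $k\in\mathcal W$ with $q_k=q$. Two values $q,q'$ of height at most $Q$ therefore account for at most $\min\{n(q),n(q')\}$ ordered pairs with $\pi_{kl}>0$. Put $\mathcal A_j=\{q:n(q)\ge j\}$. The contribution of all these pairs is at most

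$$Cb\sum_{q,q'}\min\{n(q),n(q')\}\frac{\gcd(q,q')}{(qq')^{1/2}}=Cb\sum_{j\ge1}|\mathcal A_j|\,g(\mathcal A_j)\le Cb\,\Gamma(2Q)|\mathcal W|.$$

Insert these bounds in (g) and sum over the windows to obtain (f). □

*Proof of Inequality 1.* We have

$$E_{i-1}e^{\tau(Y_i-p_i)}=e^{-\tau p_i}\{1+p_i(e^\tau-1)\}\le e^{\phi(\tau)p_i}.$$

So the left side of (6) is a nonnegative supermartingale started at $|\mathcal I|$, and the maximal inequality applies. □

*Proof of Inequality 2.* Let $v_i(I)$ be the quantity of the Lemma for $B_i$, and put $\bar v_i=\max_{I\in\mathcal I}v_i(I)$. By (e),

$$E\sum_{i,I}v_i(I)\le CRNb.\tag{h}$$

Since $Z_i\le Z_i^2\le4\binom{X_i}2$, (8) follows from (d), (h), Doob's $L^2$ inequality and Markov's inequality. By (f) and Markov's inequality, it is also likely that

$$\sum_i\bar v_i\le CGNb.\tag{i}$$

For $0<J\le\infty$, let $\bar Z_i=Z_i1\{Z_i\le J\}$, and let $\bar T_i$ be the corresponding martingale. Suppose that constants $\tau$ and $K>0$ satisfy

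$$E_{i-1}\phi(\tau\bar Z_i(I))\le Kv_i(I)\ \text{ for all }i,I,\qquad KGNb\le10z.\tag{j}$$

We claim that $\max_{i,I}\tau\bar T_i(I)\le Cz$ is then likely.

By (f), $Kv_i\le CzLR/N\le1$. Therefore

$$E_{i-1}\exp\{\tau(\bar T_i-\bar T_{i-1})\}\le e^{Kv_i}\le1+2Kv_i.$$

Define the potential $\Phi_i=\sum_I\phi(\tau\bar T_i(I))$. It starts at zero, which is why the number of arcs will not appear in the bound. Since $\bar T$ is a martingale and $e^y\le2\phi(y)+2$,

$$E_{i-1}\Phi_i\le(1+4K\bar v_i)\Phi_{i-1}+4K\sum_Iv_i(I).$$

Put $\Pi_i=\prod_{j\le i}(1+4K\bar v_j)$. Then

$$\Phi_i/\Pi_i-4K\sum_{j\le i}\sum_Iv_j(I)$$

is a supermartingale. Optional stopping and (h) give

$$P\Big(\max_i\Phi_i/\Pi_i>Q^{23}\Big)\le CKRNbQ^{-23}\le CQ^{-8}.$$

On the event (i) we have $\Pi_i\le Q^C$. So it is likely that $\phi(\tau\bar T_i(I))\le Q^{C+23}$ for all $i$ and $I$, which proves the claim.

To prove (7), take $J=\infty$. For $\tau<0$ we have $\phi(\tau Z_i)\le\tau^2Z_i^2/2$. For $0<\tau\le1/(30L)$ use (d) and the identity

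$$\phi(\tau Z_i)=\phi(\tau)Z_i+\sum_{j\ge2}\binom{X_i}j(e^\tau-1)^j.$$

In both cases the first part of (j) holds with $K=10\tau^2$. Put $\tau_0=\{z/(GNb)\}^{1/2}$. The choices $\tau=-\tau_0$ and $\tau=\min\{\tau_0,1/(30L)\}$ give (7).

To prove (9), define $\tau>0$ by $e^{\tau J}=J^2/(GNb)$. Since $\phi(y)/y^2$ increases, $\phi(\tau\bar Z_i)\le e^{\tau J}Z_i^2/J^2$. Hence (j) holds with $K=4/(GNb)$. If no $Z_i(I)$ exceeds $J$, then $T_i\le\bar T_i$, and (9) follows. □

*Proof of Inequality 3.* Each $W_i(I)$ is a nonnegative martingale of mean one, and

$$W_i-W_{i-1}=W_{i-1}\,\theta(Y_i-p_i)/(1+\theta p_i).$$

Stop when some weight first exceeds $MQ^{-24}$. We have $1+\theta p_i\ge\frac12$ and $p_i\le2|B_i|b$, and at most $R$ arcs have $Y_i=1$. By the Cauchy–Schwarz inequality, each increment of the stopped sum $\sum_IW_i(I)$ has conditional variance at most

$$4\theta^2R\sum_IW_{i-1}(I)^2p_i(I)\le8\theta^2R|B_i|b\,MQ^{-24}\sum_IW_{i-1}(I).$$

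The total variance is therefore at most $8\theta^2RNbM^2Q^{-24}\le8M^2Q^{-8}$. Now apply Doob's inequality. □

*Proof of Inequality 4.* We first show that any $J$ distinct positive integers satisfy

$$\sum_{q<q'}\min\{H(q,q'),J^2\}\ge J^3/(C\log J),\tag{k}$$

where $H$ is the height. We use a residue argument familiar from Graham's gcd problem; see [3].

For a prime $p\in(J/8,J/4]$, remove all factors $p$ from the integers and classify them modulo $p$. At least $\frac12(J^2/p-J)\ge J$ pairs fall in a common class. If $q/q'=u/u'$ in lowest terms for such a pair, then $p$ divides $uu'(u'-u)$.

Suppose that $d\ge1$ of these primes divide $uu'(u'-u)$. One of the three factors is divisible by at least $\lceil d/3\rceil$ of them, so

$$H\ge(J/8)^{\lceil d/3\rceil}\ge dJ/24.$$

Also $J^2\ge dJ$. There are at least $J/(C\log J)$ primes in the range, and summing over the pairs gives (k).

Put $w=\lceil40z\rceil$. Consider the event that an arc of length $b$ contains $\xi_k,\xi_l,\xi_{l'}$ for some $k<l<l'$ in one block with $l'-l>wL$. Apply (a) to the frequencies $\lambda_l-\lambda_k$ and $\lambda_{l'}-\lambda_k$, whose ratio is at most $\lambda_l/\lambda_{l'}$. By (5), the event has probability at most

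$$CNRb(Rb+L2^{-w})\le CQ^{-8}.$$

We discard it.

Now consider quadruples $k<l<l'<l''\le\min(k+wL,N)$ with $l''-l'>J$. Give each the weight $\min(H,J^2)$, where $H$ is the height of $\lambda_l-\lambda_k$ and $\lambda_{l'}-\lambda_k$. Let $\Sigma$ be the total weight of the quadruples for which $\xi_l,\xi_{l'},\xi_{l''}$ all lie within $b$ of $\xi_k$.

By (b) and (a), a given quadruple has this property with probability at most

$$Cb(b+1/H)(b+\lambda_{l'}/\lambda_{l''}).$$

Since $J^2b\le1$, (5) gives

$$E\Sigma\le CNb(wL)^2\{wLb+L2^{-J/L}\}.$$

Suppose that an arc of length $b$ contains $4J+1$ points of one block. Outside the discarded event, their indices after the first differ by at most $wL$. Split these $4J$ indices, in increasing order, into four groups of $J$. Take $k$ from the first group, $l$ and $l'$ from the second, and $l''$ from the fourth. By (k),

$$\Sigma\ge J^5/(C\log J).$$

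Markov's inequality completes the proof, since $L\le J$, $\log J\le2z$ and $b\le N^{-1+o(1)}$. □

*Proof of Inequality 5.* We may assume $|I|\le\frac12$. Up to an error $O(R)$, $D_n(I)$ is the sum over the two classes of the martingales $\sum_i(X_i-E_{i-1}X_i)$. Their increments are bounded by $R$. By (c), their total conditional variances are at most $v=CLN|I|$.

By Freedman's inequality [10], the probability that such a martingale ever exceeds $y$ in absolute value is at most $2\exp\{-y^2/(2v+2Ry)\}$. Take $y=20(vz)^{1/2}$. Then $Ry\le v$, because $N|I|=N^{1-o(1)}$, so this probability is at most $2Q^{-100}$. There are fewer than $2Q^{40}$ arcs to consider. □
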